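# THE NEIGHBORHOOD PROBLEM FOR $\mathcal{EL}$ WITH GENERAL TBOXES: NEIGHBORS, CHAINS, AND RANKS

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

We study the neighborhood relation of the subsumption order on $\mathcal{EL}$ concept descriptions with respect to an arbitrary TBox over a finite signature. Recognizing neighbors is coNP-complete, and the existence of a lower or of an upper neighbor is EXP-complete. The transitive closure of the neighborhood relation is decidable, and the lengths of all chains of neighbors between two concept descriptions can be computed. A TBox is neighborhood generated if, and only if, it is bounded. This property and the existence of a rank function are both decidable.

# 1. INTRODUCTION

*Description Logics* (Baader, Horrocks, Lutz, and Sattler, 2017) arrange concept descriptions in a hierarchy, ordered by subsumption with respect to a TBox. Concept learning walks down this hierarchy (Lehmann and Haase, 2009), and gentle ontology repair walks up (Baader, Kriegel, Nuradiansyah, and Peñaloza, 2018). The smallest possible steps of such a walk lead from a concept description to its *neighbors*.

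For $\mathcal{EL}$ without a TBox, these steps are well understood. The subsumption order is bounded (Baader and Morawska, 2010), and Kriegel (2019, 2021) described all neighbors and proved that the hierarchy is a distributive, graded lattice. He also treated neighbors for cycle-restricted TBoxes. For general TBoxes he gave examples in which neighbors fail to exist, and he closed by asking how their existence can be decided and how they can be enumerated (Kriegel, 2019, Sections 3.6 and 5).

In this document we answer that question for general $\mathcal{EL}$ TBoxes, and we then determine where finitely many steps can lead. The TBox and the finite signature are part of the input throughout.

- Deciding whether two concept descriptions are neighbors is **coNP**-complete (Section 3.2).
- The existence of a lower neighbor and the existence of an upper neighbor are both **EXP**-complete. Finite representations of all neighbors are computable in exponential time (Sections 3.3 and 3.4).
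- It is decidable whether a finite chain of neighbors leads from $C$ up to $D$. The set of lengths of such chains is finite and computable (Section 4.2).
- A TBox is neighborhood generated if, and only if, it is bounded. It is decidable whether a TBox has this property, and whether it is graded (Section 4.3).

The last two results rest on a counting theorem (Section 4.1). There, the natural search for infinitely many concept descriptions produces ever deeper ones and need not repeat itself. We show that a finite certificate nevertheless always exists. This yields decidability, but no complexity bound.

Several tools come from earlier work. Our profiles follow the type-based technique of Lutz and Wolter (2010), and the order on atoms is the structural subsumption of Baader, Borgwardt, and Morawska (2012). Section 3.3 is related to the tree automata of ten Cate, Dalmau, Funk, and Lutz (2023) for weakly most general fitting queries, which involve no TBox. Section 3.4 is related to the existence tests for least common subsumers of Zarrieß and Turhan (2013). It also settles the existence of finite *frontiers*, which Funk, Jung, and Lutz (2022) studied for DL-Lite ontologies.

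# 2. THE DESCRIPTION LOGIC $\mathcal{EL}$

## 2.1. SYNTAX AND SUBSUMPTION

Fix a finite signature $\Sigma=\Sigma_{\mathsf C}\uplus\Sigma_{\mathsf R}$. *Concept descriptions*, or *concepts* for short, are built by the rule $C::=\top\mid A\mid C\sqcap C\mid\exists r.C$ and have the usual semantics. We call $C$ the *filler* of $\exists r.C$. The set $\mathsf{Conj}(C)$ consists of the concept names and existential restrictions in the top-level conjunction of $C$.

Fix a TBox $\mathcal T$, that is, any finite set of concept inclusions over $\Sigma$. The symbols $\sqsubseteq$, $\sqsubset$ (strict subsumption), and $\equiv$ always refer to $\mathcal T$, and concepts are always counted modulo $\equiv$. Subsumption is decidable in polynomial time (Baader, Brandt, and Lutz, 2005).

We write $C\prec D$ if $C\sqsubset D$ and no concept lies strictly in between. Then $C$ is a *lower neighbor* of $D$, and $D$ is an *upper neighbor* of $C$. A *chain of neighbors* of length $n$ from $C$ to $D$ has the form $C\equiv C_0\prec\dots\prec C_n\equiv D$. We call $\mathcal T$

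- *neighborhood generated* if such a chain exists whenever $C\sqsubseteq D$,
- *bounded* if, for each $C$, the chains $C\sqsubset C_1\sqsubset\dots\sqsubset C_n$ have bounded length, and
- *graded* if it has a *rank function*, that is, a map $|\cdot|$ from equivalence classes to $\mathbb N$ such that $|\top|=0$, $C\sqsubset D$ implies $|C|>|D|$, and $C\prec D$ implies $|C|=|D|+1$.

## 2.2. ATOMS AND TYPES

An *atom* is a concept name or an existential restriction. We order atoms by setting $\exists r.E\trianglelefteq\exists r.F$ if $E\sqsubseteq F$. A concept name is comparable only to itself. The atoms $\exists r.E$ and $\exists r.F$ are identified exactly when $E\equiv F$, so distinct atoms may still be equivalent as concepts.

The arrows $\uparrow$ and $\downarrow$ denote closure with respect to $\trianglelefteq$. An up-set $X$ of atoms is *finitely generated* if $X={\uparrow}X_0$ for a finite $X_0$. It is *closed* if $\mathsf{Conj}(E)\subseteq X$ implies $\mathsf{Conj}(F)\subseteq X$ for each inclusion $E\sqsubseteq F$ in $\mathcal T$. The set
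$$\mathsf{At}(C):=\{\alpha\mid \alpha\text{ is an atom and }C\sqsubseteq\alpha\}$$
is a closed up-set, and $C\sqsubseteq D$ is equivalent to $\mathsf{At}(C)\supseteq\mathsf{At}(D)$.

**Lemma 2.2.1.** *If $X$ is a closed up-set and $\mathsf{Conj}(C)\subseteq X$, then $\mathsf{At}(C)\subseteq X$.*

*Approbatio.* Define an interpretation whose objects are all concepts and one further object $\delta$. A concept $D$ has the label $A$ if $D\sqsubseteq A$, and an $r$-edge to $E$ if $D\sqsubseteq\exists r.E$. The object $\delta$ has the label $A$ if $A\in X$, and an $r$-edge to $E$ if $\exists r.E\in X$. By induction on $F$, the object $D$ satisfies $F$ if, and only if, $D\sqsubseteq F$. Hence $\delta$ satisfies exactly the atoms in $X$. We have obtained a model of $\mathcal T$ in which $\delta$ satisfies $C$. □

A *base* is a finite set $\mathbf S$ of concepts that is closed under subconcepts and contains $\Sigma_{\mathsf C}$ and both sides of every inclusion in $\mathcal T$. Fix a base, and let $\mathbf Q$ be the set of atoms in it. The *type* of $C$ is $\mathsf{tp}(C):=\mathsf{At}(C)\cap\mathbf Q$. An atom $\alpha$ is *silent* for a type $t$ if ${\uparrow}\alpha\cap\mathbf Q\subseteq t$. Every atom in $\mathsf{At}(C)$ is silent for $\mathsf{tp}(C)$.

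**Lemma 2.2.2.**

1. *$\mathsf{At}(C)={\uparrow}\mathsf{Conj}(C)\cup{\uparrow}\mathsf{tp}(C)$. The sets $\mathsf{At}(C)$ are exactly the finitely generated closed up-sets.*
2. *$\mathsf{At}(\bigsqcap t)={\uparrow}t$ for each type $t$, and the intersection of two types is a type.*
3. *If $\alpha$ is silent for $\mathsf{tp}(C)$, then $\mathsf{At}(C\sqcap\alpha)=\mathsf{At}(C)\cup{\uparrow}\alpha$.*

*Approbatio.* Whether an up-set $X$ is closed depends only on $X\cap\mathbf Q$. In each of the three equations, the right-hand side is contained in the left-hand side and meets $\mathbf Q$ in a type. It is therefore closed, and Lemma 2.2.1 gives equality. The same lemma shows that a closed set ${\uparrow}X_0$ with finite $X_0$ equals $\mathsf{At}(\bigsqcap X_0)$. Applied to $\mathsf{At}(C)\cap\mathsf{At}(D)$, it shows that $t=\mathsf{tp}(C)\cap\mathsf{tp}(D)$ is the type of $\bigsqcap t$. □

The minimal elements of $\mathsf{At}(C)\setminus{\uparrow}\mathsf{tp}(C)$ are the *private* atoms of $C$, and they form the set $\mathsf{Priv}(C)$. They are minimal in $\mathsf{At}(C)$ and belong to $\mathsf{Conj}(C)$, and
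$$\mathsf{At}(C)={\uparrow}\mathsf{tp}(C)\cup{\uparrow}\mathsf{Priv}(C).$$
A concept $H\in\mathbf S$ has no private atoms. We set $\mathsf{Succ}(H,r):=\{F\in\mathbf S\mid\exists r.F\in\mathsf{tp}(H)\}$. Thus $H\sqsubseteq\exists r.E$ holds if, and only if, $F\sqsubseteq E$ for some $F\in\mathsf{Succ}(H,r)$.

## 2.3. PROFILES AND CELLS

The *profile* of $C$ is $\mathsf{pr}(C):=(\mathsf{tp}(C),\{H\in\mathbf S\mid H\sqsubseteq C\})$. It records all subsumptions between $C$ and members of $\mathbf S$. We identify a profile with the set of concepts that have it. In particular, each member of $\mathbf S$ is the only element of its profile.

**Lemma 2.3.1.** *The profiles of $C\sqcap D$ and of $\exists r.C$ can be computed in polynomial time from those of $C$ and $D$. The set of all profiles can be computed in exponential time.*

*Approbatio.* Let $t$ be the type of $\bigsqcap(\mathsf{tp}(C)\cup\mathsf{tp}(D))$. The set $\mathsf{At}(C)\cup\mathsf{At}(D)\cup{\uparrow}t$ meets $\mathbf Q$ in $t$, so it is closed and $\mathsf{tp}(C\sqcap D)=t$. Likewise, $\exists r.C$ has the same type as $\bigsqcap\{\exists r.F\in\mathbf Q\mid C\sqsubseteq F\}$. The second components are obtained by intersection and from the sets $\mathsf{Succ}(H,r)$, respectively.

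There are at most $4^{|\mathbf S|}$ profiles. They are generated by these two operations from the profiles of $\top$ and of the concept names. □

Hence each profile is closed under conjunction, and the profiles form a finite semilattice. We write $p\le q$ if $p\sqcap q=p$. Note that $C\sqsubseteq D$ implies $\mathsf{pr}(C)\le\mathsf{pr}(D)$.

A *cell* is a set $\{A\}$ or a set $\exists r.p:=\{\exists r.E\mid E\in p\}$. The cells partition the atoms. For $\beta\in\mathbf Q$, the set $\{\beta\}$ is a cell, and ${\uparrow}\beta$ and ${\downarrow}\beta$ are unions of cells. So is the up-set
$$\mathsf{At}(p):=\bigcup\{\mathsf{At}(C)\mid C\in p\}=\{\alpha\mid p\le\mathsf{pr}(\alpha)\}.$$
All its elements are silent for the common type $\mathsf{tp}(p)$ of the members of $p$.

# 3. THE NEIGHBORHOOD PROBLEM FOR GENERAL TBOXES

## 3.1. A CHARACTERIZATION

A type $t$ *covers* a type $s$ if $s\subsetneq t$ and no type lies strictly in between. For arbitrary concepts $C$ and $D$, let
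$$\mathsf{Sil}(C,D):=\{\alpha\in\mathsf{At}(C)\setminus\mathsf{At}(D)\mid\alpha\text{ is silent for }\mathsf{tp}(D)\}.$$

**Lemma 3.1.1.** *Let $C\sqsubset D$, $t=\mathsf{tp}(C)$, and $s=\mathsf{tp}(D)$.*

1. *If $s=t$, then $C\prec D$ if, and only if, $\mathsf{At}(C)\setminus\mathsf{At}(D)$ is a singleton.*
2. *If $s\ne t$, then $C\prec D$ if, and only if, $t$ covers $s$, $\mathsf{At}(C)=\mathsf{At}(D)\cup{\uparrow}t$, and $\mathsf{Sil}(C,D)=\emptyset$.*

*Approbatio.* Put $\Delta:=\mathsf{At}(C)\setminus\mathsf{At}(D)$. Then $C\prec D$ means that $D\sqcap\alpha\equiv C$ for every $\alpha\in\Delta$. If $s=t$, all these atoms are silent for $s$. The condition then says that $\Delta\subseteq{\uparrow}\alpha$ for every $\alpha\in\Delta$, which proves Statement 1.

Let $s\ne t$ and $C\prec D$. For each type $u$ with $s\subsetneq u\subseteq t$, the set $\mathsf{At}(D)\cup{\uparrow}u$ is closed and must equal $\mathsf{At}(C)$. This gives the first two conditions. The third holds because adding a silent atom does not change the type.

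Conversely, assume the three conditions. For $\alpha\in\Delta$, the type of $D\sqcap\alpha$ strictly contains $s$, so it equals $t$. Hence $D\sqcap\alpha\equiv C$. □

## 3.2. DECIDING NEIGHBORHOOD

We first give short certificates for the non-emptiness of $\mathsf{Sil}(F,H)$.

**Lemma 3.2.1.** *The pairs $(F,H)\in\mathbf S^2$ with $\mathsf{Sil}(F,H)\neq\emptyset$ form the least set $P$ that is closed under the following rule. Add $(F,H)$ if there are a role name $r$, some $F'\in\mathsf{Succ}(F,r)$, and a type $t\subseteq\mathsf{tp}(F')$ such that*

1. *$\exists r.\bigsqcap t$ is silent for $\mathsf{tp}(H)$, and*
2. *each $H'\in\mathsf{Succ}(H,r)$ with $t\subseteq\mathsf{tp}(H')$ satisfies $\mathsf{tp}(F')\cap\mathsf{tp}(H')=t$ and $(F',H')\in P$.*

*Approbatio. Soundness.* For each $H'$ as in Condition 2, choose by induction an atom in $\mathsf{Sil}(F',H')$. It is silent for $\mathsf{tp}(F')\cap\mathsf{tp}(H')=t$. The conjunction $E$ of $\bigsqcap t$ and these atoms therefore has type $t$. We have $F'\sqsubseteq E$, and $H'\not\sqsubseteq E$ for all $H'\in\mathsf{Succ}(H,r)$. Since ${\uparrow}(\exists r.E)\cap\mathbf Q$ depends only on $r$ and $\mathsf{tp}(E)$, Condition 1 gives $\exists r.E\in\mathsf{Sil}(F,H)$.

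*Completeness.* The set $\mathsf{Sil}(F,H)$ contains no concept name. We use induction on the role depth of an element $\exists r.E$. Choose $F'\in\mathsf{Succ}(F,r)$ with $F'\sqsubseteq E$. If $H'\in\mathsf{Succ}(H,r)$ and $\mathsf{tp}(E)\subseteq\mathsf{tp}(H')$, then some conjunct of $E$ lies in $\mathsf{Sil}(F',H')$, and so $(F',H')\in P$.

If there is no such $H'$, the rule applies with $t=\mathsf{tp}(E)$. Otherwise, let $t$ be maximal among the corresponding types $\mathsf{tp}(F')\cap\mathsf{tp}(H')$. Maximality and $\mathsf{tp}(E)\subseteq t$ give Condition 2, and $H\sqsubseteq\exists r.\bigsqcap t$ gives Condition 1. □

Kriegel (2019, Lemma 3.4.2) states the following upper bound for cycle-restricted TBoxes.

**Theorema 3.2.2.** *Deciding $C\prec D$ with respect to general TBoxes is* **coNP**-*complete.*

*Approbatio.* Include $C$ and $D$ in the base. By Lemma 3.1.1, $C\prec D$ holds if, and only if, $\mathsf{tp}(C)$ covers $\mathsf{tp}(D)$ and $\mathsf{Sil}(C,D)=\emptyset$. The first condition is checked in polynomial time by computing the types of $D\sqcap\beta$ for $\beta\in\mathbf Q$. A failure of the second is certified by at most $|\mathbf S|^2$ applications of the above rule.

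For hardness we use the following **coNP**-complete problem (Babin and Kuznetsov, 2017; Defrain and Nourine, 2020, Theorem 3.1). We are given implications on a finite set $X$ and two antichains $\mathcal B^+,\mathcal B^-$ of subsets that are closed under these implications. The question is whether each closed subset is either contained in a member of $\mathcal B^+$ or contains a member of $\mathcal B^-$, but not both. We may assume that $\mathcal B^-\ne\emptyset$ and that no subset does both, since the other instances are easy.

Read $X$ as a set of concept names and the implications as concept inclusions. Add $\exists r.\bigsqcap G\sqsubseteq\exists r.\bigsqcap X$ for each $G\in\mathcal B^-$, and set
$$C:=\exists r.\bigsqcap X,\qquad D:=\bigsqcap\{\exists r.\bigsqcap H\mid H\in\mathcal B^+\}.$$
Then $C\sqsubset D$. The atoms in $\mathsf{At}(C)\setminus\mathsf{At}(D)$ are the $\exists r.\bigsqcap Y$ where $Y$ is closed and not contained in a member of $\mathcal B^+$. Adding such an atom to $D$ yields $C$ exactly when $Y$ contains a member of $\mathcal B^-$. □

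## 3.3. LOWER NEIGHBORHOOD

**Definitio 3.3.1.** Let $B\subseteq\mathbf Q$, and let $Z$ be a finite set of concepts. A concept $E$ *avoids* $Z$ if $H\not\sqsubseteq E$ for all $H\in Z$. It is *$(B,Z)$-critical* if $E\sqsubseteq\bigsqcap B$ and $E$ avoids $Z$, while no strict subsumer of $E$ has both properties. If $B=\emptyset$, we say *$Z$-critical*. A *border atom* of a concept $H$ is a maximal atom outside $\mathsf{At}(H)$. △

For $H\in\mathbf S$, the atom $\exists r.E$ is a border atom of $H$ if, and only if, $E$ is $\mathsf{Succ}(H,r)$-critical.

**Lemma 3.3.2.** *Let $E$ avoid $Z$ and have type $t\supseteq B$. Then $E$ is $(B,Z)$-critical if, and only if, the following conditions hold.*

1. *For each $\gamma\in\mathsf{Priv}(E)$, there is some $H\in Z$ with $\mathsf{At}(E)\setminus\mathsf{At}(H)=\{\gamma\}$.*
2. *For each conjunction $F$ of atoms from ${\uparrow}t$, if $F\sqcap\bigsqcap\mathsf{Priv}(E)$ avoids $Z$ and its type contains $B$, then its type is $t$.*

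*Approbatio.* Suppose Condition 1 fails for $\gamma$. For each $H\in Z$, choose $\alpha_H\in\mathsf{At}(E)\setminus\mathsf{At}(H)$ different from $\gamma$. The conjunction of $\bigsqcap t$ and all $\alpha_H$ avoids $Z$. By Lemma 2.2.2 it is not subsumed by $\gamma$, so it is a strict subsumer of $E$. Thus Condition 1 is necessary. Condition 2 is necessary because the concepts it mentions subsume $E$.

Conversely, let $E'$ be a subsumer of $E$ that avoids $Z$ and whose type contains $B$. Condition 1 gives $\mathsf{Priv}(E)\subseteq\mathsf{At}(E')$. Every conjunct of $E'$ lies in ${\uparrow}t\cup{\uparrow}\mathsf{Priv}(E)$, so $E'$ is equivalent to a concept as in Condition 2. Hence $E'$ has type $t$, and $E'\equiv E$. □

The equation in Condition 1 says that $\gamma$ is a border atom of $H$, and that $t$ and all other private atoms are contained in $\mathsf{At}(H)$. This makes criticality recursive.

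**Propositio 3.3.3.** *In exponential time one can construct a regular tree grammar with nonterminals $\langle B,Z,p\rangle$, where $B\subseteq\mathbf Q$, $Z\subseteq\mathbf S$, and $p$ is a profile, such that $\langle B,Z,p\rangle$ generates, modulo equivalence, exactly the $(B,Z)$-critical members of $p$. Within the same time bound one can decide whether there are none, finitely many, or infinitely many of these.*

*Approbatio.* Let $t=\mathsf{tp}(p)$. For distinct $H_1,\dots,H_k\in Z$, where $k\geq0$, consider the production
$$\langle B,Z,p\rangle\ \longrightarrow\ \bigsqcap t\ \sqcap\ \bigsqcap_{i=1}^k\exists r_i.\langle\emptyset,\mathsf{Succ}(H_i,r_i),p_i\rangle .$$
We include it if, for atoms $\gamma_i\in\exists r_i.p_i$,

- the concept $\bigsqcap t\sqcap\gamma_1\sqcap\dots\sqcap\gamma_k$ has profile $p$ and avoids $Z$, and $B\subseteq t$,
- $t\cup\{\gamma_j\mid j\neq i\}\subseteq\mathsf{At}(H_i)$ for each $i$, and
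- Condition 2 holds with $\{\gamma_1,\dots,\gamma_k\}$ in place of $\mathsf{Priv}(E)$.

These tests depend only on profiles. For the last one, the possible profiles of $F$ are the conjunctions of profiles of atoms in ${\uparrow}t$. There are exponentially many candidate productions, and each is tested in exponential time.

Completeness follows from Lemma 3.3.2 by induction on the role depth. For soundness, each generated $\gamma_i$ is by induction a border atom of $H_i$. So it lies neither in ${\uparrow}t$ nor above another $\gamma_j$. Hence the $\gamma_i$ are exactly the private atoms, and Lemma 3.3.2 applies.

This also shows that the height of a derivation is determined by the nesting depth of private atoms, which is invariant under equivalence. A nonterminal thus generates infinitely many inequivalent concepts if, and only if, its derivations have unbounded height. Both this and emptiness are decidable in time polynomial in the grammar. □

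**Theorema 3.3.4.** *Deciding whether a concept $D$ has a lower neighbor is* **EXP**-*complete. In exponential time one can construct a regular tree grammar that generates exactly its lower neighbors modulo equivalence, and decide whether there are finitely many.*

*Approbatio. Upper bound.* Include $D$ in the base. By Lemma 3.1.1, its lower neighbors of the same type are the concepts $D\sqcap\gamma$ for the border atoms $\gamma\notin\mathbf Q$ of $D$, and distinct $\gamma$ give distinct neighbors. Propositio 3.3.3 provides these atoms cell by cell. All other lower neighbors have the form $D\sqcap\beta$ with $\beta\in\mathbf Q$, and are found by Theorema 3.2.2.

*Lower bound.* Universality of nondeterministic tree automata is **EXP**-complete (Seidl, 1990; Comon et al., 2007). We may assume binary trees with labels only at the leaves: curry all symbols, and let the automaton also accept all ill-formed trees. The rules then have the forms $a\to q$ and $(q_1,q_2)\to q$. We encode trees by $C_a:=A_a$ and $C_{(\tau_1,\tau_2)}:=\exists r_1.C_{\tau_1}\sqcap\exists r_2.C_{\tau_2}$.

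The *nodes* are the rules and four further symbols $o,h_1,h_2,g$. The rules and $o$ are called *soft*. We use role names $r_1,r_2,v$, concept names $A_a$, $N_x$, $U$, and further concept names $B_a$, $M_x$, which we call *markers*. Here $x$ ranges over the nodes. Define the following sets.

- $\lambda(a\to q):=\{B_a\}$. The sets $\lambda(h_1),\lambda(h_2),\lambda(g)$ consist of all $B_a$. All other $\lambda(x)$ are empty.
- For soft $x$, the set $Z_i(x)$ consists of $o$ and, if $x$ is $(q_1,q_2)\to q$, of all rules with target $q_i$.
- $Z_i(h_i):=\{h_1,h_2\}$, and $Z_1(g)$ consists of $h_1,h_2$ and all rules whose target is final. All other $Z_i(x)$ are empty.

The TBox has the following inclusions.

1. $A_a\sqsubseteq B_a$, $\ N_x\sqsubseteq M_x$, $\ M_x\sqsubseteq\bigsqcap\lambda(x)$, and $M\sqsubseteq\exists v.M$ for each marker $M$.
2. $N_{a\to q}\sqsubseteq A_a$, and $N_g\sqsubseteq A_a$ for all $a$.
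3. $N_x\sqsubseteq\exists r_i.N_y$ for $y\in Z_i(x)$, as well as $N_{h_1}\sqsubseteq\exists r_2.U$, $\ N_{h_2}\sqsubseteq\exists r_1.U$, and $N_g\sqsubseteq\exists r_2.U$.
4. $U\sqsubseteq A\sqcap\exists r.U$ for all concept names $A$ and all role names $r$.
5. $\exists v.\exists r_i.\top\sqsubseteq U$, and $\exists v.A\sqsubseteq U$ for each concept name $A$ that is not a marker.

We identify a node $x$ with $N_x$. For a rule $x$, we have $N_x\sqsubseteq C_\tau$ exactly when some run on $\tau$ uses $x$ at the root.

Say that $E$ *leaks* at $x$ if $E\sqsubseteq\exists v^n.M$ for some $n\geq 0$ and some marker $M\notin\lambda(x)\cup\{M_x\}$. In that case $\exists v^k.M\in\mathsf{At}(E)\setminus\mathsf{At}(N_x)$ for all $k\ge n$. Note that, for $k\geq2$, the atoms $\exists v^k.M$ are silent for every type.

**(a)** *If $E$ does not leak at $x$, then every atom in $\mathsf{At}(E)\setminus\mathsf{At}(N_x)$ is an $r_i$-restriction, or it is some $A_a$ and $x\in\{h_1,h_2\}$.*

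Any other missing concept name implies a marker that $N_x$ lacks. A missing $v$-restriction either uses only $v$ and markers, one of which $N_x$ must lack, or it implies $U$.

**(b)** *Let $E$ be $Z$-critical for a set $Z$ of nodes, and let $\Gamma$ consist of the names $A_a$ and the minimal $r_i$-restrictions in $\mathsf{At}(E)$. Then $E\equiv\bigsqcap\Gamma$, the restrictions in $\Gamma$ are conjuncts of $E$, and each $\gamma\in\Gamma$ is the only atom in $\mathsf{At}(E)\setminus\mathsf{At}(N_x)$ for some $x\in Z$.*

For each $x\in Z$ at which $E$ does not leak, choose an atom in $\mathsf{At}(E)\setminus\mathsf{At}(N_x)$, and let $E_0$ be their conjunction. For each other $x\in Z$, choose a marker $M^x$ that witnesses the leak. By criticality, $E\equiv E_0\sqcap\bigsqcap_x\exists v^k.M^x$ for all large $k$. No atom $\exists v^k.M$ lies above an atom $\exists v^{k+1}.M'$. Comparing $k$ with $k+1$ by Lemma 2.2.2 thus gives $E_0\sqsubseteq\exists v^k.M^x$, and so $E\equiv E_0$.

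By (a), we get $E\equiv\bigsqcap\Gamma$, and $\mathsf{At}(E)$ contains neither $U$ nor any $N_y$. Only inclusions with these premises produce names $A_a$ or $r_i$-restrictions. Hence the restrictions in $\Gamma$ are conjuncts of $E$, and $\mathsf{At}(E)\setminus\{\gamma\}$ is closed for $\gamma\in\Gamma$. If this set contained an atom outside $\mathsf{At}(N_x)$ for each $x\in Z$, then their conjunction would contradict criticality.

**(c)** *A non-empty set of soft nodes has no critical concept.*

Otherwise, take such a set and a critical concept of least role depth, and let $\gamma\in\Gamma$. By (b), $\gamma$ is not a name $A_a$, since soft nodes that lack $A_a$ also lack $B_a$. So $\gamma=\exists r_i.E'$ is a border atom of a soft node $x$. Then $E'$ is $Z_i(x)$-critical and has smaller role depth, a contradiction.

**(d)** *If $Z$ consists of $h_1,h_2$ and some soft nodes, then the $Z$-critical concepts are exactly those $C_\tau$ that avoid $Z$.*

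Let $E$ be $Z$-critical. By (b) and (c), each $\gamma\in\Gamma$ is the only atom of $\mathsf{At}(E)$ missing from $N_{h_1}$, or the only one missing from $N_{h_2}$. A name $A_a\in\Gamma$ is missing from both, and then $E\equiv A_a$. Otherwise $E\equiv\exists r_1.E_1\sqcap\exists r_2.E_2$ with $\{h_1,h_2\}$-critical fillers, and induction applies. Conversely, induction on $\tau$ shows that each $\mathsf{At}(C_\tau)\setminus\mathsf{At}(N_{h_i})$ is a singleton and that these singletons make up $\mathsf{Conj}(C_\tau)$. So $C_\tau$ is already $\{h_1,h_2\}$-critical.

Finally, a lower neighbor of $N_g$ cannot leak at $g$, because it would be equivalent to infinitely many of the distinct concepts $N_g\sqcap\exists v^k.M$. By (a), its new atoms are $r_1$-restrictions. Adding these to a closed set triggers no inclusion. The lower neighbors of $N_g$ therefore correspond to its border atoms $\exists r_1.E$, that is, to the $Z_1(g)$-critical concepts. By (d), one exists if, and only if, the automaton rejects some tree. □

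## 3.4. UPPER NEIGHBORHOOD

**Lemma 3.4.1.** *Let $X$ be an up-set that is given as a union of cells. In exponential time one can decide whether $X$ is finitely generated and, if so, compute generators, represented with shared subterms.*

*Approbatio.* Call a profile *principal* if it has a most specific element. Call a cell $\exists r.p\subseteq X$ *minimal* if $X$ contains no cell $\exists r.q$ with $q<p$. We claim that $X$ is finitely generated if, and only if, the profiles of its minimal cells are principal.

If $G$ is most specific in $p$ and $E\in q\ge p$, then $G\sqcap E\in p$, and so $G\sqsubseteq E$. This proves the *if* direction. Conversely, let $X$ be finitely generated and let $\exists r.p$ be minimal. As $p$ is closed under conjunction, a single generator $\exists r.G$ lies below the whole cell. Then $\mathsf{pr}(G)\le p$, so $G$ is the most specific element of $p$.

It remains to find the principal profiles. Start with the profiles of the members of $\mathbf S$. Add $p$ whenever the profiles of all minimal cells of $\mathsf{At}(p)$ have been added. In that case $\mathsf{At}(p)$ is finitely generated, and the conjunction of its generators is most specific in $p$.

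Conversely, if $G$ is most specific in $p$, then $\mathsf{At}(p)$ is generated by $\mathsf{Conj}(G)\cup\mathsf{tp}(G)$. The profile of each of its minimal cells thus has a most specific element that lies in $\mathbf S$ or has smaller role depth than $G$. By induction, $p$ is added. □

A *frontier* of $C$ is a set of strict subsumers of $C$ such that every strict subsumer of $C$ subsumes one of them.

**Theorema 3.4.2.** *Deciding whether a concept $C$ has an upper neighbor is* **EXP**-*complete, and so is deciding whether it has a finite frontier. There are at most exponentially many upper neighbors, and they can be computed, with shared subterms, in exponential time.*

*Approbatio. Upper bound.* Include $C$ in the base, so that every strict subsumer has a strictly smaller type. For each type $s$ covered by $\mathsf{tp}(C)$, let
$$X_s:=\{\alpha\in\mathsf{At}(C)\mid\alpha\text{ is silent for }s\}.$$
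This is a closed up-set and a union of cells. By Lemma 3.1.1, the upper neighbors correspond exactly to the finitely generated sets $X_s$, so Lemma 3.4.1 applies.

If all $X_s$ are finitely generated, the upper neighbors form a frontier. Conversely, the subsumers of type $s$ are closed under conjunction, so some member of a finite frontier is subsumed by all of them. That member has type $s$, and its set of atoms is $X_s$.

*Lower bound.* We reduce from acceptance by polynomially space-bounded alternating Turing machines (Chandra, Kozen, and Stockmeyer, 1981). We make the following standard assumptions.

- Configurations are words $c=c_1\dots c_n$ with $n\ge2$, and all computations from the initial configuration halt.
- The symbol $c_1$ determines whether $c$ is existential, universal, accepting, or rejecting.
- A non-halting $c$ has successors $c^0,c^1$ with $c^d_i=f_d(c_{i-1},c_i,c_{i+1})$. Missing arguments at the two ends are omitted.

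The *basic names* are $L_{i,a}$, $V_i$, and $\mathit{Err}$. Write $V:=\bigsqcap_iV_i$ and $L_c:=\bigsqcap_iL_{i,c_i}$. The TBox begins with these inclusions.

1. $L_{i-1,a}\sqcap L_{i,a'}\sqcap L_{i+1,a''}\sqcap\exists r_d.L_{i,b}\sqsubseteq\mathit{Err}$ for $b\ne f_d(a,a',a'')$.
2. $L_{1,a}\sqcap\exists r_d.\top\sqsubseteq\mathit{Err}$ for halting $a$.
3. $\mathit{Err}\sqcap L_{i,a}\sqsubseteq V_i$, $\ V_i\sqsubseteq\mathit{Err}$, and $\exists r_d.V\sqsubseteq\mathit{Err}$.

The interplay of $\mathit{Err}$ and $V_i$ is borrowed from the reduction of Defrain and Nourine (2020).

Next, we use a name $U$ and the set of names $\mathbf H:=\{H_1,\dots,H_n,H_{\mathrm{rej}},H_\exists,H_{\forall0},H_{\forall1}\}$. The name $U$ implies all basic names and all members of $\mathbf H$. Each member of $\mathbf H$ implies all basic names, with these exceptions:

- $H_i$ omits $V_i$ and all $L_{i,a}$;
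- $H_{\mathrm{rej}}$, $H_\exists$, and $H_{\forall d}$ omit those $L_{1,a}$ where $a$ is not rejecting, existential, and universal, respectively.

We add $H_\exists\sqsubseteq\exists r_d.H$ and $H_{\forall d}\sqsubseteq\exists r_d.H$ for all $d\in\{0,1\}$ and $H\in\mathbf H$. For every remaining pair of $F\in\mathbf H\cup\{U\}$ and $d$, we add $F\sqsubseteq\exists r_d.U$.

For a reachable configuration $c$ and $F\in\mathbf H\cup\{U\}$, define
$$\Psi(c,F):=\{E\mid F\sqsubseteq E,\ E\not\sqsubseteq V,\text{ and }E\not\sqsubseteq L_{i,a}\text{ whenever }a\ne c_i\}.$$
By Inclusions 3, each member $E$ is of one of two kinds.

- *$E$ implies neither $V_i$ nor $L_{i,c_i}$, for some $i$.* For fixed $i$ there is a most specific such member. Its atoms arise from $\mathsf{At}(F)$ by deleting these two names, all $L_{j,a}$ with $a\neq c_j$, and the names in $\mathbf H\cup\{U\}$. Every such $E$ subsumes $H_i$.
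- *$E\sqsubseteq L_c$ and $E\not\sqsubseteq\mathit{Err}$.* This requires $F\sqsubseteq L_c$. If $c$ is halting, then $E\equiv L_c$. Otherwise these members are exactly the conjunctions of $L_c$ with atoms $\exists r_d.E'$, where $E'\in\Psi(c^d,F')$ for some inclusion $F\sqsubseteq\exists r_d.F'$ of the TBox.

We draw two conclusions by induction on the length of a longest computation from $c$. First, $\Psi(c,F)$ consists of the subsumers of finitely many of its members. Second, some member of $\Psi(c,U)$ avoids $\mathbf H$ if, and only if, the machine accepts from $c$. Indeed, only members of the second kind can avoid $\mathbf H$. For halting $c$, the concept $L_c$ does so exactly when $c$ is accepting. For existential $c$, a member does so exactly when, for some $d$, it has a conjunct $\exists r_d.E'$ such that $E'$ avoids $\mathbf H$. For universal $c$, this is required for both $d$.

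Now let $c$ be the initial configuration. With new concept names $B_1,B_2,C$ and role names $u,v$, add the following.

4. $B_j\sqsubseteq\exists v.B_j$ and $\exists v.B_j\sqsubseteq B_j$ for $j\in\{1,2\}$.
5. $C\sqsubseteq\exists u.(U\sqcap B_1)$, and $C\sqsubseteq\exists u.(H\sqcap B_2)$ for $H\in\mathbf H$.
6. $\exists u.G\sqsubseteq C$ for $G\in\{B_1,V\}\cup\{L_{i,a}\mid a\ne c_i\}$.

The strict subsumers of $B_j$ are the concepts $\exists v^k.\top$. Hence the strict subsumers of $C$ are the conjunctions of $u$-restrictions with fillers in
$$\{E\sqcap\exists v^k.\top\mid E\in\Psi(c,U),\ k\in\mathbb N\}\ \cup\ \{E\sqcap B_2\mid E\in\Psi(c,H),\ H\in\mathbf H\}.$$
They are closed under conjunction. So an upper neighbor, or a finite frontier, exists exactly when there is a most specific strict subsumer.

If the machine rejects, every filler subsumes one of finitely many fillers $E\sqcap B_2$, and these yield a most specific strict subsumer. If it accepts, let $E\in\Psi(c,U)$ avoid $\mathbf H$. Then $E\sqcap\exists v^k.\top$ subsumes only fillers from the first set with exponent at least $k$, so there is none. □

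# 4. CHAINS OF NEIGHBORS AND RANK FUNCTIONS

## 4.1. COUNTING CONCEPT DESCRIPTIONS

Our goal is to decide whether a profile is finite. For a concept $C$, define
$$\mathsf{Cone}(C):=\{E\in\mathsf{pr}(C)\mid E\sqsubseteq C\},\qquad\mathsf{Free}(C):=\mathsf{At}(\mathsf{pr}(C))\setminus\mathsf{At}(C).$$
A member $E$ of the cone is determined by the subset $\mathsf{At}(E)\setminus\mathsf{At}(C)$ of $\mathsf{Free}(C)$. By Lemma 2.2.2, the map $\alpha\mapsto C\sqcap\alpha$ is an injection of $\mathsf{Free}(C)$ into $\mathsf{Cone}(C)\setminus\{C\}$. So the two sets are finite together, and in that case $|\mathsf{Free}(C)|<|\mathsf{Cone}(C)|$.

We consider a graph on the equivalence classes of concepts. It has a *strict edge* $C\to E$ if $\exists r.E\in\mathsf{Free}(C)$ for some $r$, and a *weak edge* $C\dashrightarrow E$ if $\exists r.E\in\mathsf{Priv}(C)$ for some $r$. Both relations are decidable.

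**Lemma 4.1.1.** *Let $\mathsf{Cone}(C)$ be finite. Then $C\to E$ implies $|\mathsf{Cone}(E)|<|\mathsf{Cone}(C)|$, and $C\dashrightarrow E$ implies $|\mathsf{Cone}(E)|\le|\mathsf{Cone}(C)|$.*

*Approbatio.* For $E'\in\mathsf{Cone}(E)$, the atom $\exists r.E'$ lies in the cell of $\exists r.E$ and hence in $\mathsf{At}(\mathsf{pr}(C))$. For a strict edge, none of these atoms is in $\mathsf{At}(C)$. For a weak edge only $\exists r.E$ is, because it is minimal in $\mathsf{At}(C)$. Thus $|\mathsf{Cone}(E)|$ is at most $|\mathsf{Free}(C)|$ or $|\mathsf{Free}(C)|+1$, respectively. □

For a profile $q$ and a finite set $Z$ of concepts, let $q_Z$ be the set of members of $q$ that avoid $Z$. An element of a set of concepts is *most general* if the set contains none of its strict subsumers.

**Lemma 4.1.2.** *Let $Z'$ consist of $Z$ and of those $H\in\mathbf S$ that the members of $q$ do not subsume. The most general elements of $q_Z$ are the $(\mathsf{tp}(q),Z')$-critical members of $q$. It is decidable whether there are infinitely many of them, and whether a given concept is subsumed by one of them.*

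*Approbatio.* A subsumer of a member of $q_Z$ belongs to $q_Z$ exactly when its type contains $\mathsf{tp}(q)$ and it avoids $Z'$. This proves the first claim. For the second, enlarge the base by $Z$ and the given concept, and apply Propositio 3.3.3 to the new profiles contained in $q$. □

For each cell $\exists r.q\subseteq\mathsf{At}(\mathsf{pr}(C))$, put
$$\mathsf{Out}(C,r,q):=\{E\in q\mid C\not\sqsubseteq\exists r.E\}.$$
These finitely many sets comprise the fillers of all atoms in $\mathsf{Free}(C)$. If such a set is non-empty, then
$$\mathsf{Out}(C,r,q)=q_Z\quad\text{for}\quad Z=\{C'\mid\exists r.C'\in\mathsf{Priv}(C)\text{ and }\mathsf{pr}(C')\le q\}.\tag{$*$}$$
This is because membership of $\exists r.E$ in ${\uparrow}\mathsf{tp}(C)$ depends only on $q$, and $C'\sqsubseteq E$ implies $\mathsf{pr}(C')\le q$.

A strict edge $C\to E$ is *optimal* if $E$ is most general in some set $\mathsf{Out}(C,r,q)$. The next lemma traces each private atom of such an $E$ back either to the base or to a private atom of $C$.

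**Lemma 4.1.3.** *Let $C\to E$ be optimal, and let $\gamma=\exists r'.E'$ be a private atom of $E$. Then at least one of the following statements holds.*

1. *$\mathsf{At}(E)\setminus\mathsf{At}(H)=\{\gamma\}$ for some $H\in\mathbf S$.*
2. *$C\dashrightarrow C'\to E'$ for some $C'$.*

*Approbatio.* By $(*)$ and Lemmata 4.1.2 and 3.3.2, we have $\mathsf{At}(E)\setminus\mathsf{At}(H)=\{\gamma\}$ for some $H\in\mathbf S\cup Z$. If $H\in Z$, then $C\dashrightarrow H$ and $\mathsf{pr}(H)\le q\le\mathsf{pr}(\gamma)$. So $\gamma\in\mathsf{Free}(H)$, that is, $H\to E'$. □

**Definitio 4.1.4.** A concept $C$ is *defective* if

1. some set $\mathsf{Out}(C,r,q)$ has an element that is subsumed by no most general element of that set, or
2. $\mathsf{Free}(C)$ contains infinitely many border atoms of some $H\in\mathbf S$. △

In both cases $\mathsf{Free}(C)$, and hence $\mathsf{Cone}(C)$, is infinite. Defectiveness is semi-decidable. For Condition 1, search for the element and apply Lemma 4.1.2. For Condition 2, the set $\mathsf{Free}(C)$ is a union of cells of the base enlarged by $C$, so Propositio 3.3.3 applies.

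**Propositio 4.1.5.** *$\mathsf{Cone}(C_0)$ is infinite if, and only if, some path from $C_0$ reaches a defective concept or a cycle that contains a strict edge. Paths and cycles may use both kinds of edges.*

*Approbatio.* The *if* direction follows from Lemma 4.1.1. For the converse, let $R$ be the set of concepts reachable from $C_0$, including $C_0$. Assume that $R$ contains neither a defective concept nor such a cycle. We show that every concept in $R$ has a finite cone.

*Seeds.* Call $E'$ a *seed* if there are $E\in R$, $H\in\mathbf S$, and a private atom $\gamma$ of $E$ with filler $E'$ such that $\mathsf{At}(E)\setminus\mathsf{At}(H)=\{\gamma\}$. Then $\gamma$ is a border atom of $H$ in $\mathsf{At}(\mathsf{pr}(E))$. All other border atoms of $H$ in $\mathsf{At}(\mathsf{pr}(E))$ lie in $\mathsf{Free}(E)$. As $E$ is not defective, there are only finitely many of them. Since there are finitely many pairs $(H,\mathsf{pr}(E))$, the set of all seeds is finite.

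*Induction.* For $C\in R$, let $\sigma(C)$ be the set of seeds reachable from $C$ by a path with at least one strict edge. We use induction on $|\sigma(C)|$ and, subordinately, on the least role depth of a concept equivalent to $C$. The induction hypothesis applies to the following finitely many concepts.

- Each $C'$ with $C\dashrightarrow C'$. Here $\sigma(C')\subseteq\sigma(C)$, and the role depth decreases.
- Each $E'\in\sigma(C)$. Here $\sigma(E')\subseteq\sigma(C)\setminus\{E'\}$, since no cycle in $R$ has a strict edge.

Let $Y$ be the closure of these concepts under strict edges. A concept with a finite cone has finitely many strict successors, all with smaller cones. Hence $Y$ is finite.

*Optimal descendants.* Let $O$ be the closure of $\{C\}$ under optimal edges. We claim that the filler of every private atom of every member of $O$ lies in $Y$. This holds for $C$ by construction, and Lemma 4.1.3 shows that it is preserved by optimal edges. In the first case of that lemma the filler belongs to $\sigma(C)$, and in the second it is a strict successor of a member of $Y$.

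A concept is determined by its type and its private atoms, so $O$ is finite. Its optimal edges form an acyclic graph. Consider some $E\in O$ whose optimal successors all have finite cones. Since $E$ is not defective, each set $\mathsf{Out}(E,r,q)$ is covered by these finitely many cones. Thus $\mathsf{Free}(E)$ and $\mathsf{Cone}(E)$ are finite. By induction along the acyclic graph, $\mathsf{Cone}(C)$ is finite. □

**Theorema 4.1.6.** *Given a TBox and a Boolean combination of conditions $X\sqsubseteq F$ and $F\sqsubseteq X$, where the $F$ are concepts and $X$ is a single unknown, it is decidable whether there are finitely many solutions modulo equivalence. If so, they can be computed.*

*Approbatio.* Include all $F$ in the base. The solutions form a computable union of profiles, so it suffices to treat one profile $p$. It is infinite if, and only if,

- it has infinitely many most general elements, or
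- one of its elements is subsumed by no most general element, or
- one of its elements has an infinite cone.

Each alternative is semi-decidable by Lemma 4.1.2 or Propositio 4.1.5.

In parallel, enumerate all finite lists of members of $p$. After enlarging the base by such a list, each listed concept forms a profile on its own. The list exhausts $p$ exactly when no other new profile is contained in $p$, which Lemma 2.3.1 lets us check. Exactly one of the two searches succeeds. □

## 4.2. THE LENGTHS OF CHAINS OF NEIGHBORS

A finite chain of neighbors can cross an infinite interval. For the TBox
$$\{A\sqsubseteq\exists r.A,\quad C\sqsubseteq B\sqcap\exists u.A,\quad B\sqcap\exists u.\top\sqsubseteq C\}$$
we have $C\prec B\prec\top$, although all concepts $\exists u.\exists r^n.A$ lie between $C$ and $\top$. Only the silent atoms have to be added one at a time. Accordingly, if the type $t$ covers the type $s$, we define the *weight*
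$$w(s,t):=1+\left|\mathsf{Sil}\left(\bigsqcap t,\bigsqcap s\right)\right|\ \in\ \mathbb N\cup\{\infty\}.$$
The set that is counted here is a union of cells, so $w$ is computable by Theorema 4.1.6. The weight of a chain of covers $t_0\subset\dots\subset t_k$ is the sum of the $w(t_{i-1},t_i)$.

**Theorema 4.2.1.** *Let $s\subseteq t$ be types. The lengths of the chains of neighbors from $\bigsqcap t$ to $\bigsqcap s$ are exactly the finite weights of chains of covers from $s$ to $t$.*

*Approbatio.* Given a chain of covers $s=t_0\subset\dots\subset t_k=t$, let $J_i$ be the set of atoms in ${\uparrow}t_i$ that are not silent for $t_{i-1}$, and let $K_i:=\mathsf{Sil}(\bigsqcap t_i,\bigsqcap t_{i-1})$. Then
$${\uparrow}t_i\setminus{\uparrow}t_{i-1}=J_i\uplus K_i .$$

Read a chain of neighbors downwards from $\bigsqcap s$. By Lemma 3.1.1, the types that occur form a chain of covers. The step from type $t_{i-1}$ to type $t_i$ adds only atoms from $J_i$. It adds all of them, since the atoms present before it are silent for $t_{i-1}$. Every other step adds exactly one atom. Altogether ${\uparrow}t\setminus{\uparrow}s$ is added, so the length is $k+\sum_i|K_i|$.

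Conversely, let all $K_i$ be finite. Add the elements of $K_i$ to ${\uparrow}t_{i-1}$ one at a time, always choosing a maximal remaining one. Each intermediate set is a finitely generated closed up-set of type $t_{i-1}$. Then pass to ${\uparrow}t_i$. By Lemma 3.1.1, each of these $w(t_{i-1},t_i)$ steps leads to a lower neighbor. □

**Corollarium 4.2.2.** *Given a TBox and concepts $C,D$, the set of lengths of chains of neighbors from $C$ to $D$ is finite and computable. In particular, the transitive closure of $\prec$ is decidable.*

*Approbatio.* Include $C$ and $D$ in the base. Then $C\equiv\bigsqcap\mathsf{tp}(C)$ and $D\equiv\bigsqcap\mathsf{tp}(D)$, and there are finitely many chains of types. □

Kriegel (2019, Lemma 4.2.2) obtains the rank of $C$ as the greatest length of a chain of neighbors from $C$ to $\top$. For every TBox, we can thus decide whether this number exists and compute it if it does.

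## 4.3. NEIGHBORHOOD GENERATED AND GRADED TBOXES

For arbitrary ordered sets, boundedness is strictly stronger than being neighborhood generated, by a construction of Ganter reported in (Kriegel, 2019, Section 3). For $\mathcal{EL}$ TBoxes the two properties coincide.

**Theorema 4.3.1.** *The following statements are equivalent, and it is decidable whether they hold.*

1. *$\mathcal T$ is neighborhood generated.*
2. *$\mathcal T$ is bounded.*
3. *Every concept has finitely many subsumers.*
4. *Every filler that occurs in $\mathcal T$ has finitely many subsumers.*

*Approbatio.* The implications $3\Rightarrow2\Rightarrow1$ and $3\Rightarrow4$ are immediate.

For $1\Rightarrow3$, fix $C$ and a type $s\subseteq\mathsf{tp}(C)$. Read a chain of neighbors downwards from $\bigsqcap s$ to $C$. By Lemma 3.1.1, each step adds at most one atom that is silent for $s$. So $\mathsf{Sil}(C,\bigsqcap s)$ is finite. The atoms of any subsumer of $C$ with type $s$ consist of ${\uparrow}s$ and a subset of this finite set. Since there are finitely many types, Statement 3 follows.

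For $4\Rightarrow3$, use the smallest base. Then ${\uparrow}\mathbf Q$ is finite. By induction on the role depth, the fillers of the conjuncts of $C$ have finitely many subsumers, so ${\uparrow}\mathsf{Conj}(C)$ is finite. By Lemma 2.2.2, $\mathsf{At}(C)$ is finite, and hence so is the set of subsumers of $C$.

Statement 4 is decidable by Theorema 4.1.6. □

**Theorema 4.3.2.** *A TBox is graded if, and only if, it is bounded and all chains of covers from $\mathsf{tp}(\top)$ to the greatest type $\mathbf Q$ have the same weight. This is decidable. In that case, the rank function is*
$$|C|=W(\mathsf{tp}(C))+|\mathsf{At}(C)\setminus{\uparrow}\mathsf{tp}(C)|,$$
*where $W(t)$ is the weight of any chain of covers from $\mathsf{tp}(\top)$ to $t$.*

*Approbatio.* A graded TBox is bounded. For a bounded TBox, all sets $\mathsf{At}(C)$ and all weights are finite. Necessity therefore follows from Theorema 4.2.1.

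Conversely, assume the two conditions. Then $W(t)$ is well defined, since any two chains ending in $t$ can be continued to $\mathbf Q$ in the same way. Clearly $|\top|=0$. Let $C\prec D$ have types $t$ and $s$. If $s=t$, then $|C|=|D|+1$ by Lemma 3.1.1. Otherwise, that lemma gives
$$\mathsf{At}(D)\setminus{\uparrow}s=(\mathsf{At}(C)\setminus{\uparrow}t)\ \uplus\ \mathsf{Sil}\left(\bigsqcap t,\bigsqcap s\right),$$
and $W(t)=W(s)+w(s,t)$ again yields $|C|=|D|+1$. Strict monotonicity follows because $\mathcal T$ is neighborhood generated. Decidability follows from Theorema 4.3.1 and the computability of $w$. □

For the empty TBox, the formula reduces to $|C|=|\mathsf{At}(C)|$.

# 5. CONCLUSION

We have determined the complexity of recognizing neighbors and of deciding their existence for general $\mathcal{EL}$ TBoxes over finite signatures. We have also shown that the lengths of chains of neighbors are the path weights in a finite, computable lattice of types. Reachability by such chains is therefore decidable, as are neighborhood generatedness, boundedness, and gradedness.

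Three questions are not settled here. The first is the complexity of the decision problems in Section 4. Computing ranks takes non-elementary time already for the empty TBox, because of their size (Kriegel, 2019, 2021). The second is whether reachability remains decidable if a path may alternate between upward and downward steps. The third is whether one can decide that a TBox admits no infinite chain of strict generalizations.
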